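# Relational Marginal Problems: Limits of Learning from Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

The relational marginals of a large structure can be estimated from a random fragment, with an error bound that does not depend on the size of the structure. We ask how far this guarantee extends to the maximum-entropy model that the marginals define. We consider languages whose largest arity is two, and learners that see $m$ uniformly sampled constants out of $n$ and return a Markov logic network (MLN). A learner's *regret* is its log-loss on the whole structure minus that of the best MLN in a given class, divided by $n^2$. First, the class of all two-variable MLNs can be learned with expected regret $O(1/m)$. Second, for all large $n$, every learner for the class of three-variable MLNs has expected regret at least $0.03$ bits on some structure, even if only one constant is hidden from it. Third, when $m=o(n)$, no learner has asymptotically smaller worst-case regret against three-variable MLNs than the uniform distribution, even if it may use any fixed number of variables. Fourth, for fixed formulas whose true marginals lie in the $\eta$-interior of the relational marginal polytope, the method of Kuželka, Wang, Davis and Schockaert reaches regret $\varepsilon$ with constant confidence from $O(1/(\eta\varepsilon^2))$ constants. We give four formulas for which no way of choosing weights improves this order.

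## Introduction

A statistical relational model is often trained on part of a structure and then applied to all of it. For Markov logic networks (Richardson and Domingos 2006) this is a known difficulty, because weights fitted at one domain size need not suit another (Shalizi and Rinaldo 2013). Kuželka, Wang, Davis and Schockaert (2018), henceforth KWDS, proposed to transfer marginals instead of weights. They estimate the probabilities of the formulas on the training fragment, adjust them so that they are realizable at the target size, and solve the maximum-entropy problem at that size. For a uniformly sampled fragment with $m$ constants, they proved that each estimate has expected error $O(m^{-1/2})$, whatever the target size $n$.

That guarantee concerns the input of the maximum-entropy problem. In this paper we study its output, and compare the likelihood of the whole structure under the learned model with its likelihood under the best model. When $m=n$ the two are equal, by the duality of KWDS. One might expect them to be close when $m$ is large, and certainly when $m=n-1$.

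We show that this expectation fails for formulas with three variables, for every method of choosing weights. It already fails for the graph model that counts edges, two-stars and triangles. We then show that the guarantee can be recovered under an interiority condition, and we find the optimal dependence on its margin.

We answer four questions.

1. Is there a class of models that can be learned from a small fragment of any structure? (Section *Two Variables*)
2. How much of the structure must be seen when formulas have three variables? (Section *Three Variables*)
3. Can a learner make up for a small fragment by using more variables? (Section *Longer Formulas*)
4. How large a fragment is needed when the true marginals are away from the boundary of the polytope? (Section *Interior Marginals*)

*All proofs are given in the appendices.*

## Preliminaries

We fix a finite function-free language with predicates of arity one or two, of which $b\ge1$ are binary. Formulas are quantifier-free and constant-free, and there are no hard rules. Logarithms have base 2, and $h_2$ is the binary entropy function.

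Let $\Omega_n$ be the set of worlds, or global examples, on the constants $[n]=\{1,\dots,n\}$. Put $b_n=n^{-2}\log|\Omega_n|=b+O(1/n)$. The fragment $\Gamma\langle S\rangle$ is the restriction of a world $\Gamma$ to $S$. For a tuple $v=(v_1,\dots,v_k)$ of constants, possibly with repetitions, $\Gamma[v]\in\Omega_k$ is the world in which $R(i,j)$ holds iff $R(v_i,v_j)$ holds in $\Gamma$, and likewise for unary predicates. The *width-$k$ marginal* of a fixed or random world is the law of $\Gamma[v]$ for an independent, uniformly random injective $v$.

The probability $Q_\Gamma(\alpha)$ of a formula is the fraction of its injective groundings that hold in $\Gamma$. For $\Phi=\{\alpha_1,\dots,\alpha_l\}$, write $\theta(\Gamma)=(Q_\Gamma(\alpha_i))_{i\le l}$. The *relational marginal polytope* $\mathcal P$ is the convex hull of $\{\theta(\Gamma):\Gamma\in\Omega_n\}$. A point is in its *$\eta$-interior* if $\mathcal P$ contains the Euclidean ball of radius $\eta$ around that point. For $\theta\in\mathcal P$, let $n^2H_\Phi(\theta)$ be the largest entropy of a random world $\Gamma\in\Omega_n$ with $\mathbb E\,\theta(\Gamma)=\theta$. The function $H_\Phi$ is concave.

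An MLN over $\Phi$ is a distribution on $\Omega_n$ of the form
$$p_w(\Gamma)=2^{\,n^2w\cdot\theta(\Gamma)}/Z_w,\qquad w\in\mathbb R^l .$$
The weights may depend on $n$ in any way, so the factor $n^2$ is only a normalization. When $\Phi$ consists of all formulas with at most $k$ variables, up to equivalence, we call this family $\mathcal M_k$ and replace the subscript $\Phi$ by $k$. In that case $\theta(\Gamma)$ and the width-$k$ marginal are linear functions of each other. Hence $\mathcal M_k$ covers both Model A of KWDS at width $k$ and their Model B with $k$ variables.

We use the learning setting of KWDS. The ground truth is an arbitrary $\aleph\in\Omega_n$, and $S$ is a uniformly random $m$-subset of $[n]$. A *learner* knows $n$, receives $\Upsilon=\aleph\langle S\rangle$, and returns an MLN $\hat p$ on $\Omega_n$. It may be randomized, and its running time is unrestricted.

**Definition 1 (Loss and regret).** The loss of $p$ on $\aleph$ is $L(p,\aleph)=-n^{-2}\log p(\aleph)$. Its regret against $\Phi$ is
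$$\mathrm{Reg}_\Phi(p,\aleph)=L(p,\aleph)-\inf_w L(p_w,\aleph).$$

By duality, the infimum equals $H_\Phi(\theta(\aleph))$. If $p$ is itself an MLN over $\Phi$, the regret is $n^{-2}\mathrm{KL}(p^*\|p)$, where $p^*$ is the maximum-entropy model of the true marginals. The uniform distribution has regret at most $b_n$ on every world.

## Two Variables

We begin with a simple positive result, which needs no assumption on the ground truth.

**Proposition 1.** *For all $2\le m\le n$ there is a learner with outputs in $\mathcal M_2$ such that, for every $\aleph\in\Omega_n$,*
$$\mathbb E\,\mathrm{Reg}_2(\hat p,\aleph)\le 2|\Omega_2|/m .$$

The learner fits a smoothed block model. This works because, up to $O(1/n)$, the value $H_2(\theta(\aleph))$ is half of a conditional entropy of the width-2 marginal. It therefore changes little when the marginal changes little.

## Three Variables

With three variables, a change of order $n^{-2}$ in the marginals can change $H_3$ by a constant.

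**Example 2.** Let $n=5a$ with $a$ odd. Arrange five classes of vertices in a cycle, and join every vertex to all vertices of the two neighbouring classes. Let $G_0$ have class sizes $(a,a,a,a,a)$, and let $G_1$ have class sizes $(a+1,a-1,a,a,a)$ in cyclic order.

The width-3 marginal of a graph is determined by its number of edges, its number of triangles, and its *irregularity* $\sum_x(\deg x-2a)^2$. With $\kappa=h_2(4/5)/4=0.1804\ldots$, we will prove the following values.

| | edges | triangles | irregularity | $H_3$ |
|---|---|---|---|---|
| $G_0$ | $5a^2$ | $0$ | $0$ | $o(1)$ |
| midpoint | $5a^2-\frac12$ | $0$ | $2a$ | $\ge\kappa-o(1)$ |
| $G_1$ | $5a^2-1$ | $0$ | $4a$ | $\le\kappa+o(1)$ |

A regular graph of positive degree on an odd number of vertices cannot be bipartite. This leaves very few graphs with the statistics of $G_0$. At the midpoint, the irregularity is large enough to admit a vast number of bipartite graphs.

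The loss of an MLN is an affine function of the marginals that lies above $H_3$. By the table, no such function is close to $H_3$ at both ends. A learner must therefore choose between $G_0$ and $G_1$, and these can look the same once a single vertex is removed.

**Proposition 3.** *Let $n$ be sufficiently large and $m\le n-1$. For every learner with outputs in $\mathcal M_3$ there is an $\aleph\in\Omega_n$ with*
$$\mathbb E\,\mathrm{Reg}_3(\hat p,\aleph)\ge 0.03 .$$

KWDS point out that their duality requires the training and target domains to have equal size. Proposition 3 shows that in the worst case it has no approximate counterpart, however the estimates are adjusted. When $n\equiv5\pmod{10}$, the ground truths in the proof are simple graphs, so the bound also applies to the edge, two-star and triangle model of Frank and Strauss (1986).

## Longer Formulas

Example 2 exploits the fact that the learner has only three variables, and its constant is small. The next result removes both limitations when the fragment is a vanishing fraction of the domain.

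**Proposition 4.** *Fix $K\ge3$ and let $1\le m=m(n)=o(n)$. Then*
$$\lim_{n\to\infty}\ \inf_{\hat p}\ \max_{\aleph\in\Omega_n}\ \mathbb E\,\mathrm{Reg}_3(\hat p,\aleph)=b,$$
*where the infimum is over learners with outputs in $\mathcal M_K$.*

The value $b$ is attained by ignoring the data and setting all weights to zero. Thus a fragment with $n/\log n$ constants determines the marginals very accurately, yet gives no asymptotic advantage in worst-case regret.

In the construction, the constants fall into many classes, and members of a class have the same outgoing atoms. The class frequencies are chosen so that the width-$K$ marginal is exactly that of an almost uniformly random world. We then add a few *anchors*, each of which identifies the members of its class. Anchors allow three-variable formulas to describe the world cheaply, but they are too rare to appear in the fragment. A polynomial inequality shows that a learner cannot profit from unseen anchors without suffering a large loss when they are more numerous.

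## Interior Marginals

Now fix any set $\Phi$ of $l$ formulas with at most $k$ variables. KWDS estimate the marginals by $\hat\theta=\theta(\Upsilon')$, where the *expansion* $\Upsilon'$ consists of $\lceil n/m\rceil$ copies of each constant of $\Upsilon$. We need two facts from their section *Realizability*:
$$\hat\theta\in\mathcal P,\qquad \|\hat\theta-\theta(\Upsilon)\|_\infty\le k^2/m. \tag{1}$$

If $\theta(\aleph)$ is in the $\eta$-interior, the optimal weights have norm $O(1/\eta)$ (Singh and Vishnoi 2014; Kuželka and Kungurtsev 2019). Combining this with the error bound of KWDS gives regret $\varepsilon$ from $O(1/(\eta^2\varepsilon^2))$ constants. One factor $1/\eta$ can be saved.

**Proposition 5.** *There is a constant $C$, depending only on $\Phi$ and the language, with the following property. Let $k\le m\le n$, let $\theta(\aleph)$ be in the $\eta$-interior of $\mathcal P$, and let $\hat p$ be the maximum-entropy model of $\hat\theta$. Then for $0<\varepsilon\le1$,*
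$$\Pr[\mathrm{Reg}_\Phi(\hat p,\aleph)>\varepsilon]\le \frac{C}{\eta\,\varepsilon^2m}.$$

The reason is that estimates fluctuate less in the direction of a nearby face of the polytope. The remaining factor cannot be removed in general. Consider
$$\begin{aligned}
\alpha_1&=\neg u(X)\vee s_1(X), &\alpha_2&=(u(X)\wedge u(Y))\vee s_2(X),\\
\alpha_3&=(u(X)\wedge u(Y))\vee s_3(X),\quad &\alpha_4&=(u(X)\wedge R(Y,Z))\vee s_4(X),
\end{aligned}$$
in the language consisting of these six predicates.

**Proposition 6.** *For $\Phi=\{\alpha_1,\dots,\alpha_4\}$ there is a constant $c>0$ with the following property. If $0<\eta,\varepsilon\le c$ and $m\le c/(\eta\varepsilon^2)$, then for infinitely many $n$, every learner that returns an MLN over $\Phi$ satisfies*
$$\Pr[\mathrm{Reg}_\Phi(\hat p,\aleph)>\varepsilon]\ge 1/3$$
*for some $\aleph\in\Omega_n$ with $\theta(\aleph)$ in the $\eta$-interior of $\mathcal P$.*

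The method of KWDS therefore has the best dependence on $\eta$ and $\varepsilon$ that can hold for all formula sets. The critical margin is of order $1/m$, which is also the order of the margin in their sufficient condition for realizability.

## Related Work

The closest work is KWDS, whose setting, estimator and polytopes we use. Kuželka, Wang and Schockaert (2018) extended the error bound to formula classes of finite VC dimension. Both bounds concern marginals. For independent samples, Dudík, Phillips and Schapire (2007) bound the log-loss of regularized maximum-entropy models in terms of the norm of the weights.

Shalizi and Rinaldo (2013) showed that common network models are not projective, and Jaeger and Schulte (2018) studied projectivity for relational models. Non-projectivity obstructs reusing the same weights. It leaves room for size-dependent weights, such as those of Jain, Barthels and Beetz (2010) and Mittal et al. (2019). Our lower bounds apply to all such rules. Chen, Weitkämper and Malhotra (2024) bound the effect of a change of domain size in terms of the weights. Tahmasebi and Weber (2026) prove minimax rates for size generalization from many independent examples, assuming an exact transfer map between sizes. Boundary effects and phase transitions in graph models were studied by Rinaldo, Fienberg and Zhou (2009) and Chatterjee and Diaconis (2013).

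Several of our tools are borrowed. The block models in Proposition 1 are those of Malhotra and Serafini (2022). The rigidity of $G_0$ is the extremal case of a theorem of Andrásfai, Erdős and Sós (1974), and the role of odd order is known from regular Turán numbers (Caro and Tuza 2020; Cambie, de Joannis de Verclos and Kang 2023). Propositions 3 and 6 use Le Cam's two-point method. Proposition 4 uses the random partitions of Kingman (1978), moment matching in the spirit of Raskhodnikova et al. (2009), and the polynomial method of Nisan and Szegedy (1994). Proposition 5 uses the gradient bound for smooth nonnegative functions, as in Srebro, Sridharan and Tewari (2010), and barycentric spanners (Awerbuch and Kleinberg 2008).

## Conclusions

Accurate relational marginals do not by themselves yield an accurate model. Two-variable MLNs can be learned from small fragments, while three-variable MLNs cannot be learned uniformly even with one constant missing. Under an interiority assumption the method of KWDS succeeds, with a sample size that is optimal in the worst case over formula sets.

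The lower bounds need the output to be an MLN. Without this requirement, one can pick uniformly one of the polynomially many values of $\theta$, and then a uniform world with that value. This distribution has regret $O(n^{-2}\log n)$ although it learns nothing. The lower bounds also allow arbitrary ground truths, as KWDS do. We leave open what happens when the ground truth is promised to be drawn from an MLN in the class, and whether Proposition 3 holds for learners with more than three variables.

## Appendix: Duality

We have $L(p_w,\Gamma)=f_w(\theta(\Gamma))$, where
$$f_w(\theta)=n^{-2}\log Z_w-w\cdot\theta$$
is affine and nonnegative on $\mathcal P$. We need the standard duality on the boundary of $\mathcal P$ as well as in its interior.

**Lemma 1.** *(a) For every $\theta\in\mathcal P$, $\inf_wf_w(\theta)=H_\Phi(\theta)$. For interior $\theta$ the infimum is attained, and the minimizing $p_w$ is the maximum-entropy model of $\theta$.*

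*(b) Let $\aleph_0,\aleph_1$ have marginals $\theta_0,\theta_1$. Every MLN $p$ over $\Phi$ satisfies*
$$\mathrm{Reg}_\Phi(p,\aleph_0)+\mathrm{Reg}_\Phi(p,\aleph_1)\ge 2H_\Phi\Big(\frac{\theta_0+\theta_1}2\Big)-H_\Phi(\theta_0)-H_\Phi(\theta_1).$$

*Proof.* The Gibbs variational principle gives $n^{-2}\log Z_w=\max_{\theta\in\mathcal P}\{w\cdot\theta+H_\Phi(\theta)\}$. Since $H_\Phi$ is concave and upper semicontinuous, the first claim follows from the Fenchel–Moreau theorem.

If $\theta$ is in the $\eta$-interior, nonnegativity gives $f_w(\theta)\ge\eta\|w\|$, so a minimizer exists. The gradient in $w$ vanishes there. Thus $p_w$ has mean $\theta$ and entropy $n^2f_w(\theta)=n^2H_\Phi(\theta)$.

Part (b) follows from (a), because $f_w(\theta_0)+f_w(\theta_1)=2f_w((\theta_0+\theta_1)/2)$. ∎

Two remarks apply to the lower bounds. First, we may draw the ground truth at random, since a worst case is at least an average. In particular we may rename its constants at random, which changes neither loss nor regret. Second, allowing pointwise limits of MLNs, that is, infinite weights, does not help the learner. Such a limit can be replaced by an MLN whose loss on every world is larger by at most an arbitrarily small amount.

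## Appendix: Proofs

### Proof of Proposition 1

Let $P$ be the width-2 marginal of $\aleph$. Write an element of $\Omega_2$ as $(\tau,\tau',e)$. Here $\tau$ and $\tau'$ record the atoms involving only the first or only the second constant, and $e$ records the others.

Keep the one-constant atoms of $\aleph$, and draw $e$ independently for each unordered pair from $P(\cdot\mid\tau,\tau')$. The resulting random world has width-2 marginal $P$. Hence
$$n^2H_2(\theta(\aleph))\ge\binom n2\,\mathbb E_P[-\log P(e\mid\tau,\tau')].$$

Given a positive distribution $\hat P$ on $\Omega_2$ that is invariant under swapping the two constants, the learner returns
$$\hat p(\Gamma)=|\Omega_1|^{-n}\prod_{x<y}\hat P(e_{xy}\mid\tau_x,\tau_y).$$
This belongs to $\mathcal M_2$. By the chain rule, its regret is at most $n^{-1}\log|\Omega_1|+\frac12\mathrm{KL}(P\|\hat P)$.

To obtain $\hat P$, we use a sampling device from the appendix of KWDS. Draw $j=\lfloor m/2\rfloor$ independent uniform injective pairs from $[n]$, and map the elements used into $S$ by a uniformly random injection. Since $S$ is uniform, the images are again independent uniform pairs. This gives $j$ independent samples from $P$.

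Let $N_\omega$ count the occurrences of $\omega$, and let $D=|\Omega_2|$. Let $\hat P$ be the symmetrization of the Laplace estimate $(N_\omega+1)/(j+D)$. By convexity, symmetrizing does not increase the divergence from $P$. Since $\mathbb E[P(\omega)/(N_\omega+1)]\le1/(j+1)$, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\log\frac{j+D}{j+1}\le\frac{3D}{m}.$$
The claim follows because $\log|\Omega_1|\le D/2$. ∎

### Proof of Proposition 3

Choose an odd $a$ with $0\le n-5a\le9$, and a binary predicate $R$. Encode a simple graph on $5a$ vertices as a world by using $R$ for its symmetric edge relation. Each of the other $n-5a$ constants $z$ is a *spare*, marked by $R(z,z)$. All remaining atoms are false. Let $\aleph_0,\aleph_1$ encode the graphs $G_0,G_1$ of Example 2, and let $\theta_0,\theta_1$ be their marginals.

The *profile* of a graph is $(e,t,\nu)$: its number of edges, its number of triangles, and its irregularity. The numbers of vertex triples spanning three, two and one edges are
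$$T_3=t,\qquad T_2=\sum_x\binom{\deg x}2-3t,\qquad T_1=(5a-2)e-2T_2-3T_3.$$
Thus the profile and the width-3 marginal of the encoding are affine functions of each other.

The profile of $G_0$ is $(5a^2,0,0)$. The degrees in the five classes of $G_1$ are $2a-1,\ 2a+1,\ 2a-1,\ 2a,\ 2a+1$, so its profile is $(5a^2-1,0,4a)$.

Any random world with marginals $\theta_i$ is almost surely such an encoding. Indeed, its number of spares has mean $n-5a$ and variance zero, and the other requirements concern at most two constants at a time. Naming the spares takes $O(\log n)$ bits. So, up to $o(1)$, it suffices to bound the entropy of random graphs with a given expected profile.

**Lemma 2.** $H_3(\theta_0)=o(1)$.

*Proof.* A random graph with the expected profile of $G_0$ is almost surely triangle-free and $2a$-regular. Consider any such graph. It is not bipartite, since it has odd order. Let $C$ be a shortest odd cycle. It is chordless and has length $g\ge5$.

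No vertex outside $C$ has three neighbours on $C$. They would split $C$ into three arcs of length at least two. One arc would have odd length at most $g-4$, and would give a shorter odd cycle. Counting neighbours of the vertices of $C$ now gives $2ag\le2\cdot5a$. Therefore $g=5$, and every vertex has exactly two neighbours on $C=c_1\cdots c_5$.

These two neighbours are nonadjacent. So the vertices are partitioned into the sets $V_i$ of common neighbours of $c_{i-1}$ and $c_{i+1}$, with indices modulo 5. Each neighbourhood $N(c_i)=V_{i-1}\cup V_{i+1}$ is independent. Hence a vertex of $V_i$ has no neighbours in $V_i\cup V_{i-2}\cup V_{i+2}$. Its neighbourhood is contained in $N(c_i)$, and equals it by regularity. The partition therefore determines the graph, and there are at most $5^n$ such graphs. ∎

**Lemma 3.** $H_3(\theta_1)\le\kappa+o(1)$.

*Proof.* We use the container theorem for triangle-free graphs (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015). For every $\gamma>0$ and all large $N$, there is a family of at most $2^{\gamma N^2}$ graphs on $[N]$, each with at most $(1/4+\gamma)N^2$ edges, such that every triangle-free graph on $[N]$ is a subgraph of one of them.

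Take $N=5a$ and $\gamma<1/4$, and enlarge each container to exactly $M=\lfloor(1/4+\gamma)N^2\rfloor$ edges. A random graph with the expected profile of $G_1$ is almost surely triangle-free. Describe it by a container followed by $M$ bits. By subadditivity and concavity, its entropy is at most
$$\gamma N^2+M\,h_2\big((5a^2-1)/M\big).$$
Divide by $n^2$, let $n\to\infty$, and then let $\gamma\to0$. ∎

**Lemma 4.** $H_3((\theta_0+\theta_1)/2)\ge\kappa-o(1)$.

*Proof.* Let $N=(5a-1)/2$. We first count the $2a$-regular bipartite graphs with fixed parts $X,Y$ of size $N$.

There are $\binom N{2a}^N$ binary $N\times N$ matrices with all row sums $2a$. Among them, the constant vector is a most frequent vector of column sums. To see this, suppose two columns have sums $c\ge c'+2$, and fix all other columns. This determines which rows have no ones, a single one, or two ones in these two columns. If $z$ rows have two, the number of completions is $\binom{c+c'-2z}{c-z}$. It does not decrease when $(c,c')$ becomes $(c-1,c'+1)$, and repeating this step leads to the constant vector. The number of regular graphs is thus at least
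$$\binom N{2a}^N(N+1)^{-N}=2^{(\kappa-o(1))n^2}.$$

Take such a graph and a perfect matching in it, which exists by Hall's theorem. Add a new vertex joined to the first $2a$ vertices of $Y$. For $i\in\{a,a+1\}$, delete the matching edges at the first $i$ vertices of $Y$.

The result is bipartite. It has $2a-i$ vertices of degree $2a+1$ and $i$ of degree $2a-1$, and all others have degree $2a$. Its profile is therefore $(5a^2+a-i,\,0,\,2a)$. Each result comes from at most $N^{a+1}$ regular graphs, so each value of $i$ gives at least $2^{(\kappa-o(1))n^2}$ graphs.

Choose $i$ by a fair coin, and then choose one of these graphs uniformly. The expected profile is $(5a^2-\frac12,0,2a)$, which is exactly the midpoint. ∎

By Lemmas 1–4, uniformly over $p\in\mathcal M_3$,
$$\mathrm{Reg}_3(p,\aleph_0)+\mathrm{Reg}_3(p,\aleph_1)\ge\kappa-o(1). \tag{2}$$

Rename the constants of the ground truth at random. Generate $S$ by first deleting one uniform constant and then subsampling the rest. For $\aleph_0$, the deleted constant is not a spare with probability $1-o(1)$. For $\aleph_1$, it is in the largest class with probability $1/5+o(1)$. These two events leave isomorphic worlds, so conditionally on them the learner's output has the same law $\lambda$.

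Let $r$ be the learner's worst-case expected regret. Both regrets are nonnegative, so
$$\mathbb E_\lambda\mathrm{Reg}_3(\hat p,\aleph_0)\le(1+o(1))r,\qquad \mathbb E_\lambda\mathrm{Reg}_3(\hat p,\aleph_1)\le(5+o(1))r.$$
By (2), $r\ge\kappa/6-o(1)$. Finally, $\kappa/6>0.03$. ∎

### Proof of Proposition 4

The uniform distribution gives the upper bound. For the lower bound, fix $\gamma\in(0,1/2)$. Let $R_1,\dots,R_b$ be the binary predicates. For $x\ne y$, let $r(x,y)\in\{0,1\}^b$ list their values on $(x,y)$. The *row* of $x$ is $(r(x,y))_{y\ne x}$.

Choose distinct positive numbers $\pi'_1,\dots,\pi'_{K-1}$ with sum less than $\gamma$. We claim that there are an integer $q$ and positive $\pi_1,\dots,\pi_{K-1}$ with sum less than $\gamma$ such that, for $\rho=(1-\sum_i\pi_i)/q$,
$$\sum_i\pi_i^j+q\rho^j=\sum_i(\pi_i')^j\qquad(j=2,\dots,K). \tag{3}$$
With $z=1/q$, the left side is $\sum_i\pi_i^j+z^{j-1}(1-\sum_i\pi_i)^j$. At $z=0$ the equations are solved by $\pi=\pi'$, and the Jacobian $(j(\pi'_i)^{j-1})_{j,i}$ is a rescaled Vandermonde matrix, hence invertible. The implicit function theorem proves the claim for all large $q$. Fix one such $q$, independently of $n$.

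Define a random world $\Gamma$ as follows. There are $K-1$ *heavy* classes with probabilities $\pi_i$, and $q$ *light* classes with probability $\rho$ each. Every constant $y$ independently receives a class $c(y)$. It also receives an independent uniform vector $\sigma_y(c)\in\{0,1\}^b$ for every class $c$. Put
$$r(x,y)=\sigma_y(c(x))\qquad(x\ne y),$$
and make all other atoms false. We call $(c(y),\sigma_y)$ the *label* of $y$.

**Lemma 5.** *Every fixed $p\in\mathcal M_K$ satisfies $\mathbb E\,L(p,\Gamma)\ge(1-\gamma)(1-1/n)b$.*

*Proof.* Define $\Gamma'$ in the same way from a different random partition. Each constant joins class $i$ with probability $\pi_i'$, and otherwise forms a class of its own.

Fix a partition of $K$ constants. In either model, the probability that each of its blocks lies within a class is a product over the blocks of size $j\ge2$. The factors are the two sides of (3), so the probabilities agree. By Möbius inversion, the induced partitions of $K$ constants have the same law.

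Hence $\Gamma$ and $\Gamma'$ have the same width-$K$ marginal, and $\mathbb E\,L(p,\Gamma)=\mathbb E\,L(p,\Gamma')$. The latter is at least $n^{-2}$ times the entropy of $\Gamma'$. Given the partition, the rows of singletons are independent and uniform. So this entropy is at least $(1-\gamma)n(n-1)b$. ∎

From now on, $\hat p$ denotes the learner's output on $\Gamma\langle S\rangle$. It depends on $\Gamma$, so Lemma 5 does not apply to it directly.

**Lemma 6.** *Uniformly over learners, $\mathbb E\,L(\hat p,\Gamma)\ge(1-\gamma)b-o(1)$.*

*Proof.* The labels are independent, with a law $\mu$ that has full support on a finite set and does not depend on $n$. Let $N$ and $N_S$ be the vectors of label counts in $[n]$ and in $S$. Put $Y_n=(N-n\mu)/\sqrt n$. It lies in the hyperplane $W$ of vectors with sum zero, and converges in law and in all moments to a nondegenerate Gaussian $Y$ on $W$.

Call the labels on $S$ *typical* if $\|N_S-m\mu\|\le(mn)^{1/4}$. By Chebyshev's inequality, this has probability at least $1-\sqrt{m/n}$. Typical labels contribute at most $(m/n)^{1/4}=o(1)$ to $Y_n$. So, conditionally on any sequence of typical labellings, $Y_n$ has the same limit in all moments.

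For $p\in\mathcal M_K$, the loss $L(p,\Gamma)$ is an average over injective $K$-tuples of a function of their labels. It is therefore a polynomial of degree at most $K$ in $Y_n$, and it is positive at every possible value of $Y_n$. We claim that
$$\frac{\mathbb E[L(p,\Gamma)\mid S,\text{ labels on }S]}{\mathbb E\,L(p,\Gamma)}\longrightarrow1$$
uniformly over $p\in\mathcal M_K$ and typical labellings.

Otherwise, take a sequence along which the ratio stays away from 1. Rescale the corresponding polynomials on $W$ to have coefficient norm one, which leaves the ratios unchanged. A subsequence converges to a nonzero polynomial $\varphi$. The possible values of $Y_n$ become dense in $W$, so $\varphi\ge0$. Numerator and denominator then both tend to $\mathbb E\,\varphi(Y)>0$, a contradiction.

The output $\hat p$ is determined by $S$, the labels on $S$, and the learner's coins. Condition on these, apply the claim and Lemma 5 to typical labellings, and use $L\ge0$ for the others. ∎

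In any world, call $z$ an *anchor* if $R_1(z,z)$ holds. For $A\subseteq[n]$, obtain $\Gamma_A$ from $\Gamma$ by changing every $z\in A$ that has a light class. Make $z$ an anchor, and reset $\sigma_z(c)$ to all ones for $c=c(z)$ and to all zeros otherwise. Let $A_t$ contain each constant independently with probability $t$.

**Lemma 7.** *If $t\to0$ and $nt\to\infty$, then $\mathbb E\,H_3(\theta(\Gamma_{A_t}))\le\gamma b+o(1)$.*

*Proof.* By concavity, it suffices to bound the entropy of any random world $\Lambda$ with the same width-3 marginal as the random world $\Gamma_{A_t}$. Let $D(x)$ count the anchors $z\ne x$ with $R_1(x,z)$, and put $\bar D=(n-1)t\rho$. The world $\Gamma_{A_t}$ has three properties.

1. The expected number of anchors is at most $tn$.
2. Almost surely, if $z$ is an anchor, $R_1(x,z)$ holds, and $x,y,z$ are distinct, then $r(x,y)=r(z,y)$.
3. $\mathbb E\sum_x(D(x)-\bar D)^2\le n(\gamma\bar D^2+\bar D)$.

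The third holds because $D(x)$ is zero when $x$ is heavy, and binomial with mean $\bar D$ when $x$ is light. All three properties are determined by the width-3 marginal, so $\Lambda$ has them too. In particular, the expected number of constants of $\Lambda$ with $D(x)=0$ is at most $n(\gamma+1/\bar D)$.

Describe $\Lambda$ in two stages. First give all one-constant atoms and, for each $x$ with $D(x)>0$, one anchor $z$ counted by $D(x)$ together with $r(x,z)$. This takes $O(n\log n)$ bits. Then give the rows of the anchors and of the constants with $D(x)=0$. Property 2 determines everything else. The entropy is thus at most
$$O(n\log n)+bn^2(t+\gamma+1/\bar D),$$
and $\bar D\to\infty$. ∎

We may assume that the learner's worst-case expected regret is at most $b$. Its expected loss on any ground truth is then at most $2b_n$. Define
$$g(t)=\mathbb E\,L(\hat p,\Gamma_{A_t\setminus S}).$$

Given $S$, the event $A_t\cap S=\emptyset$ has probability $(1-t)^m$, and is independent of the labels and of $A_t\setminus S$. On this event the fragment of $\Gamma_{A_t}$ is $\Gamma\langle S\rangle$. Since losses are nonnegative,
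$$\text{the learner's expected loss on the ground truth }\Gamma_{A_t}\text{ is at least }(1-t)^mg(t). \tag{4}$$
It follows that $0\le g\le4b_n$ on $I=[0,1/(2m)]$.

Fix the labels, $S$ and $\hat p$. Each $K$-constant fragment depends on at most $K$ of the coins defining $A_t$, so the conditional expected loss is a polynomial in $t$ of degree at most $K$. Since $g$ is finite on $I$, Lagrange interpolation shows that $g$ is such a polynomial on $I$.

The Markov brothers' inequality states that a polynomial of degree at most $K$, with values in $[0,M]$ on an interval of length $\ell$, has derivative at most $K^2M/\ell$ in absolute value there. Hence
$$g(t)\ge g(0)-8K^2b_n\,mt\qquad(t\in I).$$

Take $t=(mn)^{-1/2}$, so that $mt\to0$ and $nt\to\infty$. By (4) and Lemma 6, the expected loss on $\Gamma_{A_t}$ is at least $(1-\gamma)b-o(1)$. By Lemma 7, the expected regret is at least $(1-2\gamma)b-o(1)$. Since $\gamma$ was arbitrary, the proposition follows. ∎

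### Proof of Proposition 5

We may assume $\eta m\ge1$, since the claim is otherwise trivial for $C\ge1$. Write $\theta=\theta(\aleph)$. Let $\mathcal F$ be the set of affine functions $f$ with $f\ge0$ on $\mathcal P$ and $f(\theta)=1$. Interiority gives $\|\nabla f\|\le1/\eta$. Hence $|f|\le B:=1+\sqrt l/\eta$ on $[0,1]^l$.

**Lemma 8.** *Every $f\in\mathcal F$ satisfies*
$$\mathbb E\,\big(f(\theta(\Upsilon))-1\big)^2\le k^2(k+1)^2\Big(\frac{6B}m+\frac{14k^3B^2}{m^2}\Big).$$

*Proof.* For $v\in[n]^k$, put $\phi(v)=f(\theta(\aleph[v]))$. This function is symmetric, and $|\phi|\le B$. For a set $T$ of at least $k$ constants, $F(T):=f(\theta(\aleph\langle T\rangle))$ is the mean of $\phi$ over injective tuples from $T$.

For a distribution $\mu$ on $[n]$, let $\psi(\mu)$ be the mean of $\phi$ under $\mu^{\otimes k}$. If $v_1,\dots,v_n$ are independent with law $\mu$, then $\psi(\mu)=\mathbb E f(\theta(\aleph[v_1,\dots,v_n]))$. The world on the right belongs to $\Omega_n$, so $\psi(\mu)\ge0$.

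Fix $T$ with $|T|=j>k$, and let $\mu_0$ be uniform on $T$. Under $\mu_0^{\otimes k}$, define
$$\phi_1(y)=\mathbb E[\phi(v)\mid v_1=y]-\psi(\mu_0),\qquad \sigma^2=\mathbb E\,\phi_1(v_1)^2.$$
For $0\le\lambda\le1/(2B)$, the vector $\mu_\lambda=(1-\lambda\phi_1)\mu_0$ is a distribution. The derivative of $\psi(\mu_\lambda)$ at zero is $-k\sigma^2$. Its second derivative is at most $k^2B(\mathbb E|\phi_1|)^2\le k^2B\sigma^2$. Taylor's theorem at $\lambda=1/(2kB)$ gives
$$0\le\psi(\mu_0)-\frac{\sigma^2}{2B}+\frac{\sigma^2}{8B},\qquad\text{so}\qquad\sigma^2\le3B\,\psi(\mu_0).$$

Let $F_y(T)$ be the mean of $\phi$ over the injective tuples from $T$ that contain $y$. By symmetry, we may take $y$ to be their first entry. Independent draws collide with probability at most $\binom k2/j$, also when $v_1$ is fixed. Consequently,
$$|\psi(\mu_0)-F(T)|\le k^2B/j,\qquad |F_y(T)-F(T)-\phi_1(y)|\le2k^2B/j.$$
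For uniform $y\in T$, we obtain
$$\mathbb E_y\big(F_y(T)-F(T)\big)^2\le2\sigma^2+8k^4B^2/j^2\le6B\,F(T)+14k^3B^2/j. \tag{5}$$

Generate $S$ from $[n]$ by deleting uniform constants one at a time. The values of $F$ form a martingale with mean 1. Its increments are
$$F(T\setminus\{y\})-F(T)=-\frac k{j-k}\big(F_y(T)-F(T)\big).$$
Since $k/(j-k)\le k(k+1)/j$, inequality (5) bounds its final variance by
$$k^2(k+1)^2\sum_{j>m}j^{-2}\big(6B+14k^3B^2/j\big).$$
This gives the claim. ∎

Put $\Delta=\sup_{f\in\mathcal F}|f(\hat\theta)-1|$. The gradients of the functions in $\mathcal F$ form a compact set that spans $\mathbb R^l$. Choose $f_1,\dots,f_l\in\mathcal F$ whose gradients have the largest absolute determinant. By Cramer's rule, every other gradient is a combination of these with coefficients in $[-1,1]$. Therefore $\Delta\le\sum_i|f_i(\hat\theta)-1|$.

By (1), $|f_i(\hat\theta)-f_i(\theta(\Upsilon))|\le\sqrt l\,k^2/(\eta m)$. Together with Lemma 8, this gives
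$$\mathbb E\,\Delta^2\le C_1/(\eta m)$$
for a constant $C_1=C_1(k,l)$.

Suppose that $\Delta\le\varepsilon/(4b_n)$, so that $\Delta\le1/4$. By scaling, every affine $f$ that is nonnegative on $\mathcal P$ satisfies
$$(1-\Delta)f(\theta)\le f(\hat\theta)\le(1+\Delta)f(\theta).$$
Applied to the facets of $\mathcal P$, this shows that $\hat\theta$ is interior. By Lemma 1, $\hat p=p_{\hat w}$ for a minimizer $\hat w$ of $f_w(\hat\theta)$. If $w^*$ minimizes $f_w(\theta)$, then
$$f_{\hat w}(\theta)\le\frac{f_{\hat w}(\hat\theta)}{1-\Delta}\le\frac{f_{w^*}(\hat\theta)}{1-\Delta}\le\frac{1+\Delta}{1-\Delta}\,H_\Phi(\theta).$$
The regret is thus at most $4b_n\Delta\le\varepsilon$. By Chebyshev's inequality, the supposition fails with probability at most $16b_n^2C_1/(\eta\varepsilon^2m)$. ∎

### Proof of Proposition 6

Increase $\eta$ by a factor of at most four so that $x=\sqrt\eta$ is rational. Choose a rational $\delta\in[200\varepsilon,300\varepsilon]$. For small $c$, the number $x$ is small and $\delta\le1/2$. Take $n$ large and such that all set sizes below are integers.

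Write $\alpha_i=\beta_i\vee s_i(X)$, and note that $\beta_2=\beta_3$. A random world with marginals $\theta$ satisfies $\mathbb E\,Q(\beta_i)\le\theta_i$ for all $i$. Conversely, take any random interpretation of $u$ and $R$ with $\mathbb E\,Q(\beta_i)\le\theta_i\le1$. It extends to a random world with marginals $\theta$: make each $s_i$ everywhere true or everywhere false, according to an independent coin of suitable bias.

Define two worlds $\aleph_\pm$. In both, $R$ is empty, $u$ holds on $xn$ constants, and $s_1$ holds on $2\eta n$ of these. The predicates $s_2,s_3,s_4$ hold on disjoint sets outside $u$, of sizes $2\eta(1\pm\delta)n$, $2\eta(1\mp\delta)n$ and $2\eta n$. Put $y_0=x(xn-1)/(n-1)\le\eta$ and $\bar y=y_0+2\eta$. Then
$$\theta(\aleph_\pm)=(1-x+2\eta,\ \bar y\pm2\eta\delta,\ \bar y\mp2\eta\delta,\ 2\eta).$$
By the previous paragraph, $\mathcal P$ contains the box with corners $(1-x,y_0,y_0,0)$ and $(1,1,1,1)$. So both points are in the $\eta$-interior.

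For $y\ge y_0$, let $n^2J(y)$ be the largest entropy of a random interpretation of $u$ and $R$ subject to
$$\mathbb E\,Q(\beta_1)\le1-x+2\eta,\qquad\mathbb E\,Q(\beta_2)\le y,\qquad\mathbb E\,Q(\beta_4)\le2\eta.$$
The function $J$ is concave. The predicates $s_i$ carry at most $4n$ bits, so
$$H_\Phi(\theta(\aleph_\pm))\le J(\bar y-2\eta\delta)+4/n.$$
At the midpoint of the two marginal vectors, $H_\Phi$ is at least $J(\bar y)$. We now bound the slope of $J$ by comparing two of its values.

First, $J(10\eta)\ge0.9$. With probability $0.9$, let $u$ be empty and $R$ uniform. Otherwise, let $u$ hold on $10xn$ constants and let $R$ be empty. This satisfies all three constraints.

Second, $J(\bar y)\le0.85$. For a feasible distribution, let $U$ and $V$ be the fractions of true atoms of $u$ and of $R$. For small $x$ and large $n$, the constraints give
$$\mathbb EU\ge0.9x,\qquad\mathbb EU^2\le3.2\eta,\qquad\mathbb E[UV]\le3\eta.$$
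Let $E$ be the event $U>x/10$. Then $\mathbb E[U\mathbf 1_E]\ge0.8x$, so $\Pr[E]\ge1/5$ by the Cauchy–Schwarz inequality. It follows that $\mathbb E[V\mid E]\le150x$. The entropy is therefore at most $n+n^2(4/5+h_2(150x))$, which is at most $0.85n^2$ for small $x$ and large $n$.

Concavity now gives
$$J(\bar y)-J(\bar y-2\eta\delta)\ge2\eta\delta\cdot\frac{0.05}{10\eta}=\frac\delta{100}.$$
By Lemma 1(b), the regrets of any MLN over $\Phi$ on $\aleph_+$ and $\aleph_-$ sum to at least $2(\delta/100-4/n)>2\varepsilon$. No output has regret at most $\varepsilon$ on both.

Rename the constants at random. The fragment then reveals only the unary types of $m$ constants drawn without replacement. The $\chi^2$-divergence between the two type distributions is $16\eta\delta^2/(1-\delta^2)\le22\eta\delta^2$. With replacement, Pinsker's inequality bounds the total variation distance between the two samples by $\sqrt{11m\eta\delta^2}$. This is at most $1/4$ for small $c$. Sampling without replacement adds at most $m^2/n$, so the distance is at most $1/3$ for large $n$.

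The two failure probabilities therefore sum to at least $2/3$, and one of them is at least $1/3$. ∎
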